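\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title[Semi-parametric INAR inference for large counts]{Semi-parametric INAR inference for large counts: the cost of estimating the innovation distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
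In an integer-valued autoregressive (INAR) model, the thinning coefficient $\alpha$ and the innovation distribution can be estimated jointly and efficiently at rate $\sqrt n$, with no parametric assumption on the innovations. The limiting covariance is known only implicitly, so this does not tell us how long a series has to be.

In this paper, we determine how the difficulty grows with the innovation mean $\lambda$ in the INAR(1) model. For Poisson innovations, the total asymptotic variance of the estimated innovation probabilities grows exponentially in $\lambda$, and we characterize the exponent for every $\alpha$. For $\alpha\le1/2$, it equals $4\alpha$, and we obtain the leading term of the whole covariance matrix in closed form. The exponential cost applies to every estimator: with fewer than about $e^{3\alpha\lambda}$ observations, innovations that are always even cannot be distinguished from innovations that are always odd. For negative binomial innovations of size $N$, in contrast, the required length is $\exp\{(N+o(1))\log^2\lambda/(2\log(1/\alpha))\}$, and maximum likelihood attains it. The main tool is an asymptotic identification of the Fisher information with a weighted norm on entire functions.
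\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many time series record numbers of events and take their values in $\N_0=\{0,1,2,\ldots\}$. A standard model for such data is the INAR(1) process of McKenzie (1985) and Al-Osh and Alzaid (1987),
\begin{align}\label{inar}
X_t=\alpha\circ X_{t-1}+\varepsilon_t,\quad t\in\mathbb Z.
\end{align}
The innovations $\varepsilon_t$ are i.i.d.\ with probability mass function (pmf) $G$ on $\N_0$. The symbol ``$\circ$'' denotes binomial thinning: given the past, $\alpha\circ X_{t-1}$ is $\mathrm{Bin}(X_{t-1},\alpha)$ distributed and independent of $\varepsilon_t$.

Usually, $G$ is taken from a parametric family (see Wei\ss, 2018). Drost et al.\ (2009) showed that this is unnecessary, since the non-parametric maximum likelihood estimator (NPMLE) of $(\alpha,G)$ is asymptotically normal and efficient. Its covariance is the inverse of an infinite-dimensional operator, which leads Faymonville and Jentsch (2025) to base inference on the semi-parametric bootstrap of Jentsch and Wei\ss\ (2019). In their simulations, coverage deteriorates as the counts become larger, and they attribute this to the growing number of pmf entries. However, their appendix tables suggest a much stronger effect. For $n=1000$ and one and the same innovation law, Poi(3), the $95\%$ interval for $G(3)$ has coverage $0.942$, $0.932$, $0.704$ and $0.006$ at $\alpha=0.1$, $0.3$, $0.5$ and $0.9$.

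We therefore ask \emph{how much data is needed to learn the innovation distribution when its mean $\lambda$ is large}. The answer is not governed by the number of entries. A Poisson law has about $\sqrt\lambda$ relevant entries and requires a series whose length is exponential in $\lambda$. A geometric law has about $\lambda$ relevant entries and requires only $\exp(O(\log^2\lambda))$ observations. The reason is that thinning a large count erases the fine structure of $G$. Information on this structure arrives only during the rare visits of the process to small counts.

To our knowledge, the existing theory for the NPMLE keeps $G$ fixed and gives no quantitative description of its covariance. The mechanism just described is related to deconvolution. Roueff and Ryd\'en (2005) treat discrete deconvolution, and Belomestny and Goldenshluger (2021) cover binomial errors, both for a fixed, known noise law. In \eqref{inar}, the noise level is random, grows with $\lambda$, and has a law that depends on $G$ itself. Complex analysis of generating functions has been used to find sample complexities in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Our analysis instead reduces the covariance of the NPMLE to a Bergman kernel. After this reduction, we use the envelope method of Berman (2009) and the peak function idea of Tian (1990).

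Section \ref{sec:prelim} recalls the NPMLE and its limit. Section \ref{sec:main} evaluates the limiting covariance for Poisson innovations, and Section \ref{sec:length} gives finite-sample results on the required series length. Methodological implications are discussed in Section \ref{sec:meth}, and Section \ref{sec:concl} concludes. The longer proofs are collected in two appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\alpha\in(0,1)$ is fixed and $G$ has a finite mean. We observe a stationary stretch $X_0,\ldots,X_n$ with law $\PP^n_G$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and, for negative binomial laws, on the size parameter. For a sequence $f$, we write $\wt f(z)=\sum_{k\ge0}f(k)z^k$. Further, let
\[
B(z)=1-\alpha+\alpha z,\qquad \rho=1-2\alpha .
\]
If $b_x$ denotes the $\mathrm{Bin}(x,\alpha)$ pmf, the transition pmf from state $x$ is $P_x=P_x^{\alpha,G}=b_x*G$, so that $\wt P_x=B^x\wt G$. Iterating \eqref{inar} shows that the stationary pmf $\nu=\nu_G$ satisfies
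\begin{align}\label{stat}
\wt\nu_G(v)=\prod_{j\ge0}\wt G\big(1-\alpha^j(1-v)\big).
\end{align}
It also shows that $X_t$ is the sum of a $\mathrm{Bin}(X_0,\alpha^t)$ variable and a term independent of $X_0$. Hence, two chains with the same parameters and arbitrary initial laws satisfy
\begin{align}\label{couple}
\TV\big(\mathcal L(X_t),\mathcal L(X_t')\big)\le\alpha^t(\E X_0+\E X_0'),
\end{align}
where $\TV$ is the total variation distance.

An NPMLE $(\wh\alpha_n,\wh G_n)$ is any maximizer of $\prod_{t=1}^nP_{X_{t-1}}^{\alpha',G'}(X_t)$ over $\alpha'\in[0,1]$ and all pmfs $G'$. It puts no mass above $\max_tX_t$. For $a\in\R$ and $\Delta=hG$ with $h\in L^2(G)$, define the score and the information
\[
S_{a,\Delta}=\frac{a\,\partial_\alpha P_{X_0}(X_1)+(b_{X_0}*\Delta)(X_1)}{P_{X_0}(X_1)},\qquad I(a,\Delta)=\E|S_{a,\Delta}|^2 .
\]
We call $(a,\Delta)$ a \emph{direction} if $\wt\Delta(1)=0$. The tangent space $\mathcal H$ is the $L^2$-closure of the scores of all directions. Since $S_{0,hG}=\E(h(\varepsilon_1)\mid X_0,X_1)$, bounded functions $h$ generate the same space.

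\begin{Theorem}[Drost et al., 2009]\label{drost}
Let $0<G(0)<1$ and $\E\varepsilon_t^5<\infty$. Then $\sqrt n(\wh\alpha_n-\alpha,\wh G_n-G)$ converges weakly in $\R\times\ell^1(\N_0)$ to a centered Gaussian element $(Z_\alpha,Z)$, and the NPMLE is efficient. In particular, for each continuous linear functional $L$, there is $\varphi_L\in\mathcal H$ with $\E(S_{a,\Delta}\varphi_L)=L(a,\Delta)$ for all directions, and $\Cov(L(Z_\alpha,Z),L'(Z_\alpha,Z))=\E(\varphi_L\varphi_{L'})$.
\end{Theorem}

From now on, $a$ and $\Delta$ may be complex, and $\langle S,S'\rangle=\E(S\overline{S'})$. For $|z|=1$, let $\varphi_z\in\mathcal H$ be defined by $\langle S_{a,\Delta},\varphi_z\rangle=\wt\Delta(z)$. Applying Theorem \ref{drost} to real and imaginary parts gives
\begin{align}\label{kernel}
K(z,z'):=\E\big(\wt Z(z)\overline{\wt Z(z')}\big)=\langle\varphi_{z'},\varphi_z\rangle,\qquad K(z,z)=\sup\frac{|\wt\Delta(z)|^2}{I(a,\Delta)},
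\end{align}
where the supremum is over all non-zero directions. By Parseval's identity, the total asymptotic variance is
\begin{align}\label{total}
V:=\sum_{k\ge0}\Var Z(k)=\frac1{2\pi}\int_{-\pi}^\pi K(e^{i\theta},e^{i\theta})\,d\theta .
\end{align}
If the innovations were observed directly, the corresponding sum would be less than one.

\section{The Limiting Covariance for Large Counts}\label{sec:main}

In this section, $G=G_\lambda$ is the Poi($\lambda$) pmf, so that $\nu$ is Poisson with mean $m=\lambda/(1-\alpha)$. We study the limit $Z$ of Theorem \ref{drost} as $\lambda\to\infty$. Section \ref{sec:fock} computes the information, and Section \ref{sec:var} inverts it.

\subsection{The information as a norm on entire functions}\label{sec:fock}

Let $d^2z$ be Lebesgue measure on $\CC$ divided by $\pi$. Integration in polar coordinates shows that $\Delta/G_\lambda\in L^2(G_\lambda)$ if and only if $\wt\Delta$ lies in the Fock space $\mathcal F_\lambda$ of entire functions $f$ with $\int|f|^2e^{-\lambda|z|^2}d^2z<\infty$. Define
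\begin{align}\label{Q}
Q(z)=|z|^2-1+\frac{\alpha|1-z|^2}{B(|z|^2)},\qquad \omega(z)=1+\frac{\alpha|B(z)|^2}{B(|z|^2)^3},\qquad W_\lambda=\lambda\omega e^{-\lambda Q}.
\end{align}
Note that $1\le\omega\le C$, and that $Q(z)-|z|^2$ is bounded together with its first and second derivatives.

\begin{Theorem}[Representation of the information]\label{fock}
As $\lambda\to\infty$, uniformly over all $\Delta$ with $\wt\Delta\in\mathcal F_\lambda$, we have
\[
I(0,\Delta)=\big(1+O(\lambda^{-1/4})\big)\int_\CC|\wt\Delta(z)|^2W_\lambda(z)\,d^2z .
\]
\end{Theorem}

It is essential that the error is relative and uniform, because the directions that determine $V$ carry exponentially little information.

\begin{proof}
For $v\ge0$, let
\begin{align}\label{wx}
w_x(v)=\frac{\lambda+x\alpha(1-\alpha)B(v)^{-2}}{B(v)^xe^{\lambda(v-1)}} .
\end{align}
By Lemma \ref{moment}, $1/P_x(y)=(1+O(\lambda^{-1/4}))\int_0^\infty v^yw_x(v)\,dv$ uniformly in $x,y\in\N_0$. Thus, in polar coordinates, every sequence $f$ with an entire generating function satisfies
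\begin{align}\label{row}
\sum_y\frac{|f(y)|^2}{P_x(y)}=\big(1+O(\lambda^{-1/4})\big)\int_\CC|\wt f(z)|^2w_x(|z|^2)\,d^2z .
\end{align}
We take $f=b_x*\Delta$ and average over $x\sim\nu$. Put $d=B(|z|^2)$ and $\tau=|B(z)|^2/d$. Then $1-\tau=\alpha(1-\alpha)|1-z|^2/d$, and therefore
\[
\sum_x\nu(x)|B(z)|^{2x}w_x(|z|^2)=e^{-\lambda(|z|^2-1)-m(1-\tau)}\Big(\lambda+\frac{m\tau\alpha(1-\alpha)}{d^2}\Big)=W_\lambda(z).\qedhere
\]
\end{proof}

\subsection{Variance asymptotics}\label{sec:var}

Let $\wh Q$ be the largest subharmonic function on $\CC$ with $\wh Q\le Q$. It exists because $Q$ is continuous and $Q\ge-1$. We set
\[
\gamma(\alpha)=\max_{|z|=1}\wh Q(z),\qquad \gamma_0(\alpha)=\max\{3\alpha,\,4-1/\alpha\}.
\]

\begin{Theorem}[Exponential growth of the efficiency bound]\label{rate}
For every $\alpha\in(0,1)$ and all sufficiently large $\lambda$, we have
\[
c\lambda^{-2}e^{\gamma(\alpha)\lambda}\le V\le C\lambda e^{\gamma(\alpha)\lambda},\qquad\text{and}\qquad\gamma_0(\alpha)\le\gamma(\alpha)\le4\alpha .
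\]
Moreover, $\gamma(\alpha)=4\alpha$ for $\alpha\le1/2$, whereas $\gamma(\alpha)<4\alpha$ for $\alpha>(1+\sqrt5)/4$.
\end{Theorem}

For $\alpha\le1/2$, we can say much more. Define
\[
A=1+2\alpha\rho^2,\qquad D=A-\alpha,\qquad\kappa=1+2\alpha\rho,\qquad C_\alpha=\frac{D}{1+\alpha\rho^2},\qquad\xi_k=\frac{k-\kappa\lambda}{\sqrt\lambda}.
\]

\begin{Theorem}[Closed form of the covariance]\label{sharp}
Let $\alpha\le1/2$. As $\lambda\to\infty$, we have
\[
V=(1+o(1))\,\frac{C_\alpha\,e^{4\alpha\lambda}}{\sqrt{4\pi\alpha\lambda}}
\]
and, uniformly in $k,l\in\N_0$,
\[
\Cov\big(Z(k),Z(l)\big)=\frac{(-1)^{k+l}C_\alpha\,e^{4\alpha\lambda}}{2\pi\lambda\sqrt{A^2-D^2}}\left\{\exp\left(-\frac{A\xi_k^2+A\xi_l^2-2D\xi_k\xi_l}{2(A^2-D^2)}\right)+o(1)\right\}.
\]
\end{Theorem}

For example, if $\alpha=1/2$, the asymptotic variance at the mode of $G_\lambda$ is equivalent to $e^{2\lambda}/(2\sqrt3\,\pi\lambda)$.

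\section{The Required Series Length}\label{sec:length}

In Section \ref{sec:main}, $n$ tends to infinity before $\lambda$ does. We now let both vary together and admit arbitrary estimators. Let $G_\lambda^+$ and $G_\lambda^-$ be the Poi($\lambda$) law conditioned on even and on odd values, respectively. These two laws are mutually singular.

\begin{Theorem}[Undetectability of parity]\label{parity}
For every $\alpha\in(0,1)$, all $n\ge1$ and all sufficiently large $\lambda$, we have
\[
\TV\big(\PP^n_{G_\lambda},\PP^n_{G_\lambda^\pm}\big)\le C\lambda\sqrt n\,e^{-\gamma_0(\alpha)\lambda/2}.
\]
\end{Theorem}

In the opposite direction, the next result shows that $nq_G$ serves as an effective sample size for the NPMLE, where
\[
q_G=\E\big((1-2\alpha)^{2X_0}\big)=\wt\nu_G(\rho^2)
\]
and $0^0=1$. For Poisson innovations, $q_G=e^{-4\alpha\lambda}$.

\begin{Theorem}[Finite-sample risk of the NPMLE]\label{risk}
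Let $G$ be any pmf with $q_G>0$ and $\E e^{\varepsilon_t/s}\le2$ for some $s\ge1$. Then, for $n\ge3$, any NPMLE satisfies
\[
\E\|\wh G_n-G\|_1^2\le\frac{C(s\log n)^{10}}{nq_G}.
\]
\end{Theorem}

To compare innovation families, let $\mathcal N(G)$ be the set of pmfs $G'$ with $G/2\le G'\le2G$, and put
\[
R_n(G)=\inf_{T_n}\sup_{G'\in\mathcal N(G)}\E_{G'}\|T_n-G'\|_1,\qquad\wh R_n(G)=\sup_{G'\in\mathcal N(G)}\E_{G'}\|\wh G_n-G'\|_1 .
\]
The estimators $T_n$ may use the knowledge of $\alpha$ and $G$. The NPMLE uses neither.

\begin{Theorem}[Thresholds for consistency]\label{threshold}
Fix $\alpha\in(0,1)$ and $\delta>0$. Let $\lambda\to\infty$ and $n=n(\lambda)$.
\begin{itemize}
\item[(i)] If $\log n\le(\gamma_0(\alpha)-\delta)\lambda$, then $\liminf R_n(G_\lambda)>0$. If $\log n\ge(4\alpha+\delta)\lambda$, then $\wh R_n(G_\lambda)\to0$.
\item[(ii)] Let $G$ be negative binomial with mean $\lambda$ and fixed size $N>0$, that is, $\wt G(v)=(1+\lambda(1-v)/N)^{-N}$, and let
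\[
\ell_\lambda=\frac{N\log^2\lambda}{2\log(1/\alpha)}.
\]
If $\log n\le(1-\delta)\ell_\lambda$, then $\liminf R_n(G)>0$. If $\log n\ge(1+\delta)\ell_\lambda$, then $\wh R_n(G)\to0$.
\end{itemize}
\end{Theorem}

Part (ii) is sharp for every $\alpha$. Part (i) is sharp at $\alpha=1/2$, where the threshold is $e^{(2+o(1))\lambda}$. For other values of $\alpha$, its two exponents differ by a factor of at most $4/3$, and we do not close this gap.

\section{Methodological Implications}\label{sec:meth}

\subsection{Confidence intervals for innovation probabilities}

Let $\log n\le(\gamma_0(\alpha)-\delta)\lambda$, and let $k$ be odd. Suppose that an interval for $G(k)$ has coverage at least $95\%$ under both $G_\lambda$ and $G_\lambda^+$. By Theorem \ref{parity}, under $G_\lambda$ it contains both $0$ and $G_\lambda(k)$ with probability at least $0.9-o(1)$. In this range, no bootstrap scheme can therefore give intervals that are valid under both laws and short relative to $G_\lambda(k)$.

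The following table sets the growth factor of Theorem \ref{rate} against the coverages for $G(3)$ reported by Faymonville and Jentsch (2025, Appendix C) for $\lambda=3$ and $n=1000$.
\begin{center}
\begin{tabular}{c|cccc}
$\alpha$&0.1&0.3&0.5&0.9\\\hline
$e^{3\gamma(\alpha)}$&3.3&37&403&between $5800$ and $49100$\\
coverage&0.942&0.932&0.704&0.006
\end{tabular}
\end{center}
Coverage breaks down where this factor reaches the order of $n$. The comparison is only indicative, as $\lambda=3$ is small and polynomial factors are ignored. Our results also do not explain why the intervals reported for $\alpha=0.9$ are extremely short.

\subsection{Roughness of the estimated pmf}

Let $\alpha\le1/2$ and $k=\kappa\lambda+O(\sqrt\lambda)$. By Theorem \ref{sharp}, the correlation of $Z(k)$ and $Z(k+1)$ tends to $-1$. The dominant estimation error is thus an alternating sequence with a smooth envelope. This supports the roughness penalty of Faymonville et al.\ (2023), which acts most strongly on such errors. Theorem \ref{parity} adds that, below the threshold, smoothness of $G$ is an assumption that the data cannot confirm.

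\subsection{Model coefficient and predictive probabilities}

Other targets escape the exponential growth. For Poisson innovations, Theorem \ref{drost} and \eqref{abound} below give $\Var Z_\alpha\le1-\alpha^2+\alpha(1-\alpha)/m$. Next, consider a predictive probability $P_x(U)$ with $U\subset\N_0$. Its derivative in direction $(a,\Delta)$ is the inner product of $S_{a,\Delta}$ with $1_{\{X_0=x\}}(1_{\{X_1\in U\}}-P_x(U))/\nu(x)$. Hence, the plug-in estimator has asymptotic variance at most $1/(4\nu(x))$. This is $O(\sqrt\lambda)$ for typical states $x=m+O(\sqrt\lambda)$.

\section{Conclusion}\label{sec:concl}

We quantified the cost of estimating the innovation distribution of an INAR(1) process with large counts. For Poisson innovations, the efficiency bound grows at an exponential rate given by a subharmonic envelope, and it has an explicit leading term for $\alpha\le1/2$. Exponentially long series are necessary for any estimator and sufficient for the NPMLE. For negative binomial innovations, we found the sharp quasi-polynomial threshold. Three problems remain open: the exact Poisson consistency threshold for $\alpha\ne1/2$, an explicit evaluation of $\gamma(\alpha)$ for $\alpha>1/2$, and the extension to higher model orders.

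\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al-Osh, M. A. and Alzaid, A. A. (1987). First-order integer-valued autoregressive (INAR(1)) process. \emph{J. Time Ser. Anal.} 8, 261--275.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} 49, 615--649.

Berman, R. (2009). Bergman kernels for weighted polynomials and weighted equilibrium measures of $\CC^n$. \emph{Indiana Univ. Math. J.} 58, 1921--1946. Numbering as in arXiv:math/0702357.

Csisz\'ar, I. (1998). The method of types. \emph{IEEE Trans. Inform. Theory} 44, 2505--2523.

Drost, F. C., van den Akker, R. and Werker, B. J. M. (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR($p$) models. \emph{J. R. Stat. Soc. B} 71, 467--485.

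Faymonville, M. and Jentsch, C. (2025). Joint semi-parametric INAR bootstrap inference for model coefficients and innovation distribution. arXiv:2507.11124.

Faymonville, M., Jentsch, C., Wei\ss, C. H. and Aleksandrov, B. (2023). Semiparametric estimation of INAR models using roughness penalization. \emph{Stat. Methods Appl.} 32, 365--400.

Jentsch, C. and Wei\ss, C. H. (2019). Bootstrapping INAR models. \emph{Bernoulli} 25, 2359--2408.

McKenzie, E. (1985). Some simple models for discrete variate time series. \emph{Water Resources Bulletin} 21, 645--650.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. \emph{Proc. FOCS 2013}. arXiv:1302.1515.

Ohsawa, T. (1988). On the extension of $L^2$ holomorphic functions II. \emph{Publ. Res. Inst. Math. Sci.} 24, 265--275.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. COLT 2017}. arXiv:1702.05574.

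Roueff, F. and Ryd\'en, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. \emph{Ann. Statist.} 33, 2066--2108.

Tian, G. (1990). On a set of polarized K\"ahler metrics on algebraic manifolds. \emph{J. Differential Geom.} 32, 99--130.

Wei\ss, C. H. (2018). \emph{An Introduction to Discrete-Valued Time Series}. Wiley.

\endgroup

\appendix

\section{Proofs of the Main Results}

We first turn Theorem \ref{fock} into bounds that account for the unknown $\alpha$ and for the constraint $\wt\Delta(1)=0$. For $f\in\mathcal F_\lambda$, let $\Delta_f$ be its sequence of Taylor coefficients, and let $I_f=I(0,\Delta_f)$.

\begin{Lemma}[Reduction to entire functions]\label{reduce}
Let $G=G_\lambda$ with $\lambda$ sufficiently large.
\begin{itemize}
\item[(i)] Uniformly over all directions with $I(a,\Delta)=1$, we have
\[
\int_{\re z\le1/2}|\wt\Delta|^2W_\lambda\,d^2z\le1+o(1).
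\]
Moreover, $|\wt\Delta|^2\le C\lambda e^{\lambda Q}$ on $\CC$, and $|\wt\Delta|^2\le Ce^{\lambda Q}$ on $\{\re z\le0\}$.
\item[(ii)] For each non-zero $f\in\mathcal F_\lambda$, there is $S\in\mathcal H$ with $\|S\|\le1$ and
\[
\big|\langle S,\varphi_z\rangle-f(z)/\sqrt{I_f}\big|\le1\quad\text{for all }|z|=1 .
\]
In particular, $\sqrt{K(z,z)}\ge|f(z)|/\sqrt{I_f}-1$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $\psi=(X_0-m)(X_1-\alpha X_0-\lambda)/m$. We have
\[
\E\big((X_1-\alpha X_0-\lambda)S_{a,\Delta}\mid X_0\big)=aX_0+\sum_k(k-\lambda)\Delta(k),
\]
so $\E(\psi S_{a,\Delta})=a$. The Cauchy--Schwarz inequality gives
\begin{align}\label{abound}
|a|^2\le\E(\psi^2)\,I(a,\Delta)=\big(1-\alpha^2+\alpha(1-\alpha)/m\big)I(a,\Delta).
\end{align}
By \eqref{row}, $I(a,\Delta)$ equals $1+O(\lambda^{-1/4})$ times
\[
\int_\CC\sum_x\nu(x)\,\big|B(z)^x\wt\Delta(z)+ax(z-1)B(z)^{x-1}e^{\lambda(z-1)}\big|^2\,w_x(|z|^2)\,d^2z .
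\]
Using $|B(z)|^2\le B(|z|^2)$ and $B(|z|^2)\ge1-\alpha$, we get
\[
\sum_x\nu(x)\big|x(z-1)B(z)^{x-1}e^{\lambda(z-1)}\big|^2w_x(|z|^2)\le C\lambda^3|z-1|^2e^{-\lambda|z-1|^2}.
\]
The integral of the right-hand side is $O(\lambda)$ over $\CC$ and $o(1)$ over $\{\re z\le1/2\}$. Hence, Minkowski's inequality and \eqref{abound} yield the first claim, as well as $\int_\CC|\wt\Delta|^2W_\lambda\,d^2z\le C\lambda$.

On the disc $|z-z_0|\le\lambda^{-1/2}$, the function $\lambda Q$ differs from its first-order Taylor polynomial at $z_0$ by at most $C$. This polynomial can be written as $2\re p$ with $p$ complex affine. The sub-mean value inequality for $|\wt\Delta e^{-p}|^2$ therefore gives
\[
|\wt\Delta(z_0)|^2e^{-\lambda Q(z_0)}\le C\int_{|z-z_0|\le\lambda^{-1/2}}|\wt\Delta|^2W_\lambda\,d^2z ,
\]
and both pointwise bounds follow.

(ii) Since $\E S_{0,\Delta_f}=f(1)$, we have $|f(1)|^2\le I_f$. The direction $(0,\Delta_f-f(1)G_\lambda)$ has the score $S_{0,\Delta_f}-f(1)$, whose squared norm is at most $I_f$. Let $S$ be this score divided by $\sqrt{I_f}$. Then $\langle S,\varphi_z\rangle=(f(z)-f(1)\wt G_\lambda(z))/\sqrt{I_f}$, and $|\wt G_\lambda(z)|\le1$.
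\end{proof}

\subsection{Proof of Theorem \ref{rate}}

We begin with the claims on $\gamma=\gamma(\alpha)$. On the unit circle, $Q(z)=\alpha|1-z|^2\le4\alpha$. By Lemma \ref{minorants}(i), $\gamma_0(\alpha)-2(1+\re z)$ is a harmonic minorant of $Q$, so $\gamma\ge\wh Q(-1)\ge\gamma_0(\alpha)$. For $\alpha\le1/2$, Lemma \ref{minorants}(ii) shows that $Q-g$ is a subharmonic minorant with value $4\alpha$ at $-1$, so $\gamma=4\alpha$. Finally, the maximum principle gives $\gamma\le\max_{|z|=r}Q(z)=Q(-r)$ for all $r\ge1$. The derivative of $Q(-r)$ at $r=1$ is $2(1+2\alpha-4\alpha^2)$, which is negative for $\alpha>(1+\sqrt5)/4$.

For the bounds on $V$, we adapt the proof of Theorem 3.7 in Berman (2009). If $I(a,\Delta)=1$, Lemma \ref{reduce}(i) shows that $\lambda^{-1}\log(|\wt\Delta|^2/(C\lambda))$ is a subharmonic minorant of $Q$. It is thus at most $\wh Q$. By \eqref{kernel} and \eqref{total}, $V\le C\lambda e^{\gamma\lambda}$.

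The lower bound uses the following case of the Ohsawa--Takegoshi extension theorem (Ohsawa, 1988). If $u$ is subharmonic on $\CC$ and $u(z_0)$ is finite, then there is an entire $f$ with
\[
|f(z_0)|^2=e^{u(z_0)},\qquad\int_\CC|f|^2e^{-u}(1+|z-z_0|^2)^{-2}\,d^2z\le C,
\]
where the constant is absolute. Take $|z_0|=1$ and $u=(\lambda-1)\wh Q$. As $Q\ge|z|^2-1$, we have $e^{-\lambda Q}\le e^{-u}e^{-Q}\le Ce^{-u}(1+|z-z_0|^2)^{-2}$. Hence, $f\in\mathcal F_\lambda$, and $I_f\le C\lambda$ by Theorem \ref{fock}. Lemma \ref{reduce}(ii) gives
\begin{align}\label{lowK}
\sqrt{K(z_0,z_0)}\ge c\lambda^{-1/2}e^{\lambda\wh Q(z_0)/2}-1 .
\end{align}
Since $Q-|z|^2$ is Lipschitz, $z\mapsto\wh Q(z+h)-2\re(\bar hz)-|h|^2-C|h|$ is a subharmonic minorant of $Q$ for each $h\in\CC$. It is therefore at most $\wh Q$, which shows that $\wh Q$ is locally Lipschitz. Consequently, $\wh Q\ge\gamma-C/\lambda$ on an arc of the unit circle of length $1/\lambda$. As $\gamma>0$, integrating the square of \eqref{lowK} over this arc gives $V\ge c\lambda^{-2}e^{\gamma\lambda}$ for large $\lambda$.\qed

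\subsection{Proof of Theorem \ref{sharp}}

Write $z_t=-e^{it/\sqrt\lambda}$. Let $\beta=4\alpha^2\rho$, so that $A+\beta=\kappa$, and let $g$ be as in Lemma \ref{minorants}(ii).

\emph{Step 1: A least favorable direction.} Fix $t'\in\R$, put $j=\lfloor\beta\lambda\rfloor+1$, and define
\[
f(z)=(-z)^j\exp\big\{-(A\lambda-iDt'\sqrt\lambda)(z+1)\big\}\in\mathcal F_\lambda .
\]
As $z_t+1=-it/\sqrt\lambda+t^2/(2\lambda)+O(\lambda^{-3/2})$ for fixed $t$, we have
\begin{align}\label{fval}
f(z_t)=\exp\big\{i\kappa t\sqrt\lambda-At^2/2+Dtt'+o(1)\big\}.
\end{align}
In the variable $\zeta=-\sqrt\lambda(z+1)$, Lemma \ref{minorants}(ii) gives, locally uniformly in $\zeta$,
\begin{align}\label{local}
\lambda^{-1}e^{4\alpha\lambda}|f|^2W_\lambda=\omega(z)|z|^{2(j-\beta\lambda)}e^{-\lambda g(z)+2Dt'\im\zeta}\longrightarrow\omega(-1)e^{Dt'^2}e^{-D|\zeta-it'|^2}.
\end{align}
If $\alpha<1/2$, then $\lambda g\ge c|\zeta|^2$ and $|z|^{2(j-\beta\lambda)}\le C(1+|\zeta|^2)$, so the convergence is dominated. If $\alpha=1/2$, the same holds on $\{|z|\ge1/2\}$. On the remaining disc, we have $j-\beta\lambda=1$, $g\ge|z|^2/5$ and $|\im\zeta|\le\sqrt\lambda|z|$. This disc thus contributes $O(1/\lambda)$ to the integral with respect to $d^2\zeta=\lambda\,d^2z$. Since $\omega(-1)=1+\alpha\rho^2$, Theorem \ref{fock} yields in both cases
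\begin{align}\label{fnorm}
I_f=(1+o(1))\,C_\alpha^{-1}e^{-4\alpha\lambda+Dt'^2}.
\end{align}

\emph{Step 2: The diagonal of $K$.} Let $I(a,\Delta)=1$ and $R>0$. The point $z_{t'}$ corresponds to $\zeta=it'+o(1)$. On the disc $|z-z_{t'}|\le R/\sqrt\lambda$, we apply the sub-mean value inequality to $|\wt\Delta/f|^2$ on concentric circles. Together with Lemma \ref{reduce}(i), \eqref{local} and \eqref{fnorm}, this gives, uniformly in $(a,\Delta)$,
\[
1+o(1)\ge\int_{|z-z_{t'}|\le R/\sqrt\lambda}|\wt\Delta|^2W_\lambda\,d^2z\ge\Big|\frac{\wt\Delta(z_{t'})}{f(z_{t'})}\Big|^2I_f\,\big(1-e^{-DR^2}+o(1)\big).
\]
As $R$ is arbitrary, $K(z_{t'},z_{t'})\le(1+o(1))|f(z_{t'})|^2/I_f$. Lemma \ref{reduce}(ii) gives the reverse inequality.

\emph{Step 3: Off the diagonal.} Let $S$ be as in Lemma \ref{reduce}(ii). By Step 2,
\[
\big\|\varphi_{z_{t'}}-\langle\varphi_{z_{t'}},S\rangle S\big\|^2\le\|\varphi_{z_{t'}}\|^2-|\langle\varphi_{z_{t'}},S\rangle|^2=o(e^{4\alpha\lambda}).
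\]
Step 2 with $t$ in place of $t'$ shows that $\|\varphi_{z_t}\|^2=O(e^{4\alpha\lambda})$. Taking the inner product with $\varphi_{z_t}$, we obtain $K(z_t,z_{t'})=f(z_t)\overline{f(z_{t'})}/I_f+o(e^{4\alpha\lambda})$. By \eqref{fval} and \eqref{fnorm}, this means
\begin{align}\label{Klimit}
e^{-4\alpha\lambda}e^{-i\kappa(t-t')\sqrt\lambda}K(z_t,z_{t'})\longrightarrow C_\alpha\exp\big\{-A(t^2+t'^2)/2+Dtt'\big\}.
\end{align}

\emph{Step 4: Fourier inversion.} We have $Q(z_t)=4\alpha-2\alpha(1-\cos(t/\sqrt\lambda))$. By Lemma \ref{reduce}(i), $K(z,z)\le Ce^{\lambda Q(z)}$ on the left half of the unit circle, and $K(z,z)\le C\lambda e^{2\alpha\lambda}$ on the right half. Hence, $K(z_t,z_t)\le Ce^{4\alpha\lambda-ct^2}$ for $|t|\le\pi\sqrt\lambda$. Extend the left-hand side of \eqref{Klimit} by zero outside $[-\pi\sqrt\lambda,\pi\sqrt\lambda]^2$. By the Cauchy--Schwarz inequality and dominated convergence, \eqref{Klimit} then holds in $L^1(\R^2)$, and along the diagonal in $L^1(\R)$.

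On the diagonal, the limit is $C_\alpha e^{-\alpha t^2}$, so \eqref{total} gives the formula for $V$. Inverting the Fourier series in both arguments gives, uniformly in $k$ and $l$,
\[
\Cov(Z(k),Z(l))=\frac{(-1)^{k+l}C_\alpha e^{4\alpha\lambda}}{4\pi^2\lambda}\Big\{\iint_{\R^2}e^{-i\xi_kt+i\xi_lt'-A(t^2+t'^2)/2+Dtt'}\,dt\,dt'+o(1)\Big\}.
\]
Evaluating the Gaussian integral completes the proof.\qed

\subsection{Proof of Theorem \ref{parity}}

Let $f(z)=e^{-\lambda(z+1)}$, whose coefficients are $(-1)^kG_\lambda(k)$. Then
\[
G_\lambda^\pm-G_\lambda=\pm\frac{\Delta_f-f(1)G_\lambda}{1\pm e^{-2\lambda}} .
\]
The numerator has information at most $I_f$, as in Lemma \ref{reduce}(ii). By Theorem \ref{fock} and Lemma \ref{minorants}(i),
\begin{align}\label{chipar}
I(0,G_\lambda^\pm-G_\lambda)\le C\lambda\int_\CC e^{-\lambda\max\{\gamma_0(\alpha),|1+z|^2\}}\,d^2z\le C\lambda e^{-\gamma_0(\alpha)\lambda}.
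\end{align}
Now apply Lemma \ref{tv} with $T=\lceil2\lambda/\log(1/\alpha)\rceil$, and use $n+T\le Cn\lambda$ and $\gamma_0(\alpha)\le4$.\qed

\subsection{Proof of Theorem \ref{risk}}

Let $M=\lceil2s\log n\rceil$ and $q=q_G$. As the loss is at most $4$, we may assume $nq\ge C_0M^{10}$ for a large constant $C_0=C_0(\alpha)$. By \eqref{stat} and the convexity of $\wt G$,
\[
\E e^{X_0/s}\le\prod_{j\ge0}(1+\alpha^j)\le C.
\]
Thus, $\E X_0\le CM$ and $\PP(X_0>M)\le C/n^2$. Outside an event of probability $C/n$, all observations are at most $M$, and $\wh G_n$ is supported on $\{0,\ldots,M\}$.

\emph{Step 1: Fitted transition probabilities.} We use the method of types (Csisz\'ar, 1998). Let $n_x$ be the number of $t<n$ with $X_t=x$, let $\overline P_x$ be the empirical transition pmf, and put $\Lambda=\sum_xn_x\KL(\overline P_x\|P_x)$. Given $X_0$, the probability of a path is $e^{-\Lambda}$ times its probability under its own empirical kernel. There are at most $(n+1)^{(M+1)^2}$ matrices of transition counts on $\{0,\ldots,M\}$, so
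\[
\PP\big(\Lambda>u,\ \max\nolimits_tX_t\le M\big)\le(n+1)^{(M+1)^2}e^{-u}.
\]
Hence, $\Lambda\le CM^3$ outside a further event of probability $1/n$. The fitted kernel $\wh P$ has at least the likelihood of the true one, that is, $\sum_xn_x\KL(\overline P_x\|\wh P_x)\le\Lambda$. Pinsker's inequality gives
\begin{align}\label{pinsker}
n_x\|\wh P_x-P_x\|_1^2\le8\Lambda\le CM^3\quad\text{for all }x.
\end{align}

\emph{Step 2: Two informative states.} Since $\PP(X_0>M)\le q/2$, there is $x_0\le M$ with $\nu(x_0)\rho^{2x_0}\ge q/(4M)$. If $x_0\ge1$, then $P_{x_0}$ has a Bernoulli convolution factor, so $P_{x_0}(x_0)\le\max\{\alpha,1-\alpha\}$. By stationarity, $\PP(X_0\ne x_0)\ge c\nu(x_0)$. As $\nu(x_0)\ge C_0/(4n)$ and $C_0$ is large, there is then $x_1\le M$ with $x_1\ne x_0$ and $\nu(x_1)\ge c\nu(x_0)/M$. If $x_0=0$, we set $x_1=0$.

By \eqref{couple}, $\Var n_x\le CMn\nu(x)$ for $x\le M$. Chebyshev's inequality shows that $n_{x_i}\ge n\nu(x_i)/2$ for $i=0,1$, outside an event of probability $CM^3/(nq)$. With \eqref{pinsker}, we obtain
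\[
\|\wh P_{x_i}-P_{x_i}\|_1\le CM^2\eta,\quad i=0,1,\qquad\text{where }\eta=(n\nu(x_0))^{-1/2}.
\]

\emph{Step 3: Deconvolution.} The pmf $\wh P_{x_i}$ is supported on $\{0,\ldots,2M\}$. Its mean therefore differs from that of $P_{x_i}$ by at most
\[
2M\|\wh P_{x_i}-P_{x_i}\|_1+\E(\varepsilon_t-M)_+\le CM^3\eta+2s/n^2\le CM^3\eta .
\]
The means of $\wh P_x$ and $P_x$ are affine in $x$ with slopes $\wh\alpha_n$ and $\alpha$. Thus, $|\wh\alpha_n-\alpha|\le CM^3\eta$ if $x_0\ge1$. In either case,
\[
\|b_{x_0}*(\wh G_n-G)\|_1\le\|\wh P_{x_0}-P_{x_0}\|_1+2x_0|\wh\alpha_n-\alpha|\le CM^4\eta .
\]
Since $|B|\ge|\rho|$ on the unit circle, Parseval's identity yields $\|\wh G_n-G\|_2^2\le CM^8\eta^2/\rho^{2x_0}\le CM^9/(nq)$. Finally,
\[
\|\wh G_n-G\|_1^2=\Big(2\sum_{k\le M}(\wh G_n(k)-G(k))_+\Big)^2\le4(M+1)\|\wh G_n-G\|_2^2\le\frac{CM^{10}}{nq}.
\]
The exceptional events add at most $CM^3/(nq)$ to the expectation.\qed

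\subsection{Proof of Theorem \ref{threshold}}

For $y\ge2$, splitting the sum at $\alpha^jy=1$ shows that $\sum_{j\ge0}\log(1+\alpha^jy)=\log^2y/(2\log(1/\alpha))+O(\log y)$. In the negative binomial case, \eqref{stat} thus gives
\begin{align}\label{nb}
-\log\wt\nu_G(1-v)=(1+o(1))\ell_\lambda\quad\text{if }v\in(0,1]\text{ and }\log v=o(\log\lambda).
\end{align}

\emph{Upper bounds.} For both families, $\E_Ge^{\varepsilon_t/s}\le3/2$ if $s=C\lambda$ with $C$ large. Hence, $\E_{G'}e^{\varepsilon_t/s}\le2$ for all $G'\in\mathcal N(G)$. Choose $J=O(\log\lambda)$ with $2\lambda\alpha^J/(1-\alpha)\le1/2$. In the product \eqref{stat} for $q_{G'}$, each of the first $J$ factors is at least half of the corresponding factor for $G$. The remaining factors are at least $1-2\lambda\alpha^j$, so their product is at least $1/2$. Consequently, $q_{G'}\ge\lambda^{-C}q_G$. We have $q_G=e^{-4\alpha\lambda}$ in (i), and $q_G=e^{-(1+o(1))\ell_\lambda}$ in (ii) by \eqref{nb}. Theorem \ref{risk} now gives $\wh R_n\to0$ in both cases.

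\emph{Lower bounds.} For $G'\in\mathcal N(G)$, Le Cam's two-point inequality states that
\[
R_n(G)\ge\tfrac12\|G'-G\|_1\big(1-\TV(\PP^n_G,\PP^n_{G'})\big).
\]
In (i), take $G'=(G_\lambda+G_\lambda^+)/2\in\mathcal N(G_\lambda)$. Then $\|G'-G_\lambda\|_1\to1/2$, and the total variation distance tends to zero by \eqref{chipar} and Lemma \ref{tv} with $T=\lceil\lambda\rceil$.

In (ii), the explicit form of the pmf gives $G(k)\ge c/\lambda$ for $\lambda\le k\le3\lambda$. Let $L=\lceil\log^3\lambda\rceil$. Let $H$ be the convolution of $\mathrm{Bin}(L,1/2)$ with the uniform law on the $2\lfloor\lambda/2\rfloor$ consecutive integers starting at $\lceil\lambda\rceil$. For large $\lambda$, $H$ is supported in $[\lambda,3\lambda]$, and it satisfies $H\le2/\lambda$ and $\wt H(-1)=0$. Put $\Delta(k)=c_1(-1)^kH(k)$, where the constant $c_1\in(0,1)$ is so small that $|\Delta|\le G/2$. Then $G'=G+\Delta\in\mathcal N(G)$ and $\|\Delta\|_1=c_1$.

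On the unit circle, $|(1-z)/2|^2\le1/2$ if $\re z\ge0$, and $|B(z)|^2\le\alpha^2+(1-\alpha)^2<1$ if $\re z\le0$. Hence, $|B^L\wt\Delta|\le e^{-cL}$ on the whole circle, and
\[
\|b_x*\Delta\|_1\le\|b_L*\Delta\|_1\le C\lambda e^{-cL}\quad\text{for all }x\ge L .
\]
Using $|b_x*\Delta|\le P_x$, Markov's inequality and \eqref{nb}, we get
\[
I(0,\Delta)\le\sum_x\nu(x)\|b_x*\Delta\|_1\le\PP(X_0<L)+C\lambda e^{-cL}\le4\wt\nu_G(1-1/L)+C\lambda e^{-cL}=e^{-(1+o(1))\ell_\lambda}.
\]
Lemma \ref{tv} with $T=L$ shows that $\TV(\PP^n_G,\PP^n_{G'})\to0$.\qed

\section{Auxiliary Results}

\begin{Lemma}[Reciprocal transition probabilities as moments]\label{moment}
Let $G=G_\lambda$, and let $w_x$ be given by \eqref{wx}. Then, for all $x,y\in\N_0$ and $\lambda>0$,
\[
\Big|P_x(y)\int_0^\infty v^yw_x(v)\,dv-1\Big|\le C\lambda^{-1/4}.
\]
\end{Lemma}

\begin{proof}
The tilted pmf $P_{x,v}(y)=v^yP_x(y)/\wt P_x(v)$ is the convolution of $\mathrm{Poi}(\lambda v)$ and $\mathrm{Bin}(x,p_v)$, where $p_v=\alpha v/B(v)$. Its mean $\mu_v=\lambda v+xp_v$ satisfies $w_x(v)=\mu_v'/\wt P_x(v)$, where primes denote derivatives in $v$. So we have to estimate $\int_0^\infty P_{x,v}(y)\mu_v'\,dv-1$.

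As $v$ runs from $0$ to $\infty$, the tail $\sum_{k>y}P_{x,v}(k)$ increases from $0$ to $1$. Its derivative is $\lambda P_{x,v}(y)+xp_v'P_{x-1,v}(y)$. This proves the claim for $x=0$. For $x\ge1$, it gives
\begin{align}\label{defect}
\int_0^\infty P_{x,v}(y)\mu_v'\,dv-1=\int_0^\infty xp_v'\big(P_{x,v}(y)-P_{x-1,v}(y)\big)dv=\int_0^\infty xp_v'\,p_v\,\delta_v\,dv,
\end{align}
where $\delta_v=P_{x-1,v}(y-1)-P_{x-1,v}(y)$.

Let $\bar\mu$, $\sigma^2$ and $\phi$ be the mean, the variance and the centered characteristic function of $P_{x-1,v}$. This law is a convolution of Bernoulli and Poisson laws with variances $\sigma_i^2\le1$. Their centered characteristic functions satisfy $|\phi_i(t)|\le e^{-\sigma_i^2(1-\cos t)}$, $|\partial_t\phi_i|\le\sigma_i^2|t|$ and $|\partial_t^2\phi_i|\le\sigma_i^2$. For $|t|\le\pi$, the product rule shows that $h(t)=(e^{it}-1)\phi(t)$ satisfies
\[
|h(t)|\le|t|e^{-c\sigma^2t^2},\qquad|\partial_t^2h(t)|\le C\big(1+\sigma^2|t|+\sigma^4|t|^3\big)e^{-c\sigma^2t^2}.
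\]
We have $\delta_v=(2\pi)^{-1}\int_{-\pi}^\pi h(t)e^{-it(y-\bar\mu)}dt$, so the first bound gives $|\delta_v|\le C/(1+\sigma^2)$. Next, integrate by parts twice. The boundary terms cancel because $h(t+2\pi)=e^{-2\pi i\bar\mu}h(t)$, and the second bound gives $(y-\bar\mu)^2|\delta_v|\le C$. Since $\sigma^2\ge\lambda v$ and $|\bar\mu-\mu_v|\le1$, we conclude that
\[
|\delta_v|\le\frac{C}{1+\lambda v+(y-\mu_v)^2}\le\frac{C}{(\lambda v)^{1/4}\,(1+(y-\mu_v)^2)^{3/4}} .
\]
Finally, $p_v\le\min\{1,Cv\}\le Cv^{1/4}$ and $0\le xp_v'\le\mu_v'$. Therefore, the absolute value of \eqref{defect} is at most $C\lambda^{-1/4}\int_\R(1+u^2)^{-3/4}du$.
\end{proof}

\begin{Lemma}[Minorants of $Q$]\label{minorants}\leavevmode
\begin{itemize}
\item[(i)] For every $\alpha\in(0,1)$, we have $Q(z)+2(1+\re z)\ge\max\{\gamma_0(\alpha),|1+z|^2\}$ on $\CC$.
\item[(ii)] Let $\alpha\le1/2$, $\beta=4\alpha^2\rho\ge0$ and
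\[
g(z)=Q(z)-4\alpha-2\beta\log|z|+2A(1+\re z).
\]
Then $g(z)=D|z+1|^2+O(|z+1|^3)$ as $z\to-1$. If $\alpha<1/2$, then $g(z)\ge c|z+1|^2$ on $\CC$. If $\alpha=1/2$, then $g(z)=|z|^2|z+1|^2/(1+|z|^2)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The left-hand side equals $F(z)=|1+z|^2+\alpha|1-z|^2/B(|z|^2)$, which is at least $|1+z|^2$. For fixed $|z|$, it is affine in $\re z$. Hence, it suffices to prove $F\ge\gamma_0(\alpha)$ at $z=-r$ with $r\in\R$. With $d=B(r^2)$, direct expansion gives
\[
F(-r)=4-\frac1\alpha+\frac{(\alpha r^2-\alpha r+\rho)^2}{\alpha d}.
\]
This settles the case $\alpha\ge1/3$, in which $\gamma_0(\alpha)=4-1/\alpha$. For $\alpha\le1/3$, we have $\gamma_0(\alpha)=3\alpha$ and $F(-r)/\alpha\ge3(1-r)^2+(1+r)^2/d$. The last expression is at least $3$ if $|1-r|\ge1$. For $0\le r\le1$, we have $d\le1$, so it is at least $4r^2-4r+4\ge3$. For $1\le r\le2$, we have $3d\le2+r^2\le(1+r)^2$, so it is again at least $3$.

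(ii) For $z=-re^{i\theta}$ with $r>0$ and $d=B(r^2)$, direct expansion gives
\[
g(z)=\frac{(r-1)^2}{d}\big(\alpha r^2-\beta r+\rho\kappa\big)+2\beta(r-1-\log r)+2r\Big(A-\frac\alpha d\Big)(1-\cos\theta).
\]
Since $\alpha+\rho\kappa=A-\alpha=D$, the expansion at $-1$ follows. Let $\alpha<1/2$. Then $\alpha/d<1\le A$ and
\[
\alpha r^2-\beta r+\rho\kappa=\alpha(r-2\alpha\rho)^2+\rho(\kappa-4\alpha^3\rho)>0 ,
\]
so $g$ is positive away from $-1$. Moreover, $g(z)\to\infty$ as $z\to0$, and $g(z)/|z|^2\to1$ as $z\to\infty$. This proves $g\ge c|z+1|^2$. For $\alpha=1/2$, we have $g=F-2$, which simplifies to the stated expression.
\end{proof}

\begin{Lemma}[Distance between stationary paths]\label{tv}
Let $G$ and $G'$ have means at most $2\lambda$. Suppose that $G$ is strictly positive and $G'/G$ is bounded, and let $I$ be the information at $G$. Then, for all integers $n,T\ge1$,
\[
\TV(\PP^n_G,\PP^n_{G'})\le6\sqrt{(n+T)\,I(0,G'-G)}+\frac{4\lambda\alpha^T}{1-\alpha}.
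\]
\end{Lemma}

\begin{proof}
We may assume that $u=(n+T)I(0,G'-G)\le1$. Let $\mathbb Q$ be the law of $X_0,\ldots,X_{n+T}$ with initial law $\nu_G$ and innovation law $G'$. Its density with respect to $\PP_G^{n+T}$ is $Y=\prod_t(1+\eta_t)$, where $\eta_t=(b_{X_{t-1}}*(G'-G))(X_t)/P_{X_{t-1}}(X_t)$. Under $\PP_G^{n+T}$, the $\eta_t$ are martingale differences with $\sum_t\E\eta_t^2=u$.

Outside an event of probability at most $4u$, all $|\eta_t|\le1/2$. In that case, $(1-Y)_+\le(-\log Y)_+\le|\sum_t\eta_t|+\sum_t\eta_t^2$. Hence,
\[
\TV(\mathbb Q,\PP_G^{n+T})=\E(1-Y)_+\le4u+\sqrt u+u\le6\sqrt u .
\]
By \eqref{couple}, the law of $X_T,\ldots,X_{n+T}$ under $\mathbb Q$ is within $4\lambda\alpha^T/(1-\alpha)$ of $\PP^n_{G'}$. The triangle inequality completes the proof.
\end{proof}

\end{document}
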